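\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\priv}{\mathsf{priv}}
\newcommand{\stat}{\mathsf{stat}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\tr}{\mathsf{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{\textbf{Correlated Noise Is Instance-Optimal\\ for Differentially Private Convex Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated noise is known to reduce the dimension dependence of differentially private (DP) linear regression. We determine the cost of privacy at every convex Lipschitz objective, given $n\ge\sqrt d/\eps$ records in dimension $d$. Up to logarithmic factors in $\eps$, it is the level $\alpha$ at which the Gaussian width of the $\alpha$-suboptimal set equals $n\eps\alpha$. For smooth losses, DP-FTRL with one fixed correlation matrix attains this level on every dataset, and no private algorithm does better on all small perturbations of that dataset. Independent noise does not attain it. On a smooth objective where DP-FTRL has error $\widetilde O(d/(n\eps)^2)$, the last iterate of DP-SGD has error $\Omega(\sqrt d/(n\eps))$ for every learning rate schedule, even with full batches. For non-smooth losses, the level is attained by holding the noise fixed and hiding the iterates, which also gives instance-optimal population risk in one pass. Hiding is necessary: every first-order method whose query points satisfy concentrated DP can lose a factor $\widetilde\Omega(\sqrt d)$.
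\end{abstract}

\section{Introduction}

Private training usually means gradient descent with Gaussian noise. DP-SGD (Bassily et al., 2014; Abadi et al., 2016) draws this noise afresh in each step, while DP-FTRL (Smith and Thakurta, 2013; Kairouz et al., 2021) correlates it across steps. Worst-case analysis cannot favor correlation when computation is unlimited, because DP-SGD already attains the minimax rate $\sqrt d/(n\eps)$ for convex losses.

Choquette-Choo et al.\ (2024a) looked beyond the worst case. For streaming linear regression, they proved that correlated noise replaces $d$ by an effective dimension, and they proposed instance-optimal bounds as a next goal. This raises two questions. What is the \textbf{cost of privacy at a given convex objective}? And \textbf{which kind of noise attains it}? We answer both up to logarithmic factors.

\subsection{Problem Setup and Background}

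Let $\calC\subset\R^d$ be compact and convex with diameter at most $D=3$ (any constant would do), and let $\Pi$ be the projection onto $\calC$. A dataset consists of $n$ convex $1$-Lipschitz losses $f_1,\dots,f_n$. In the \emph{empirical setting}, the objective is $F=\frac1n\sum_if_i$. In the \emph{streaming setting}, the losses are i.i.d.\ and $F=\E f_1$. We fix a minimizer $\theta_\star$ of $F$ over $\calC$ and write
\[
\Delta(\theta)=F(\theta)-F(\theta_\star),\qquad S_F(\alpha)=\{\theta\in\calC:\Delta(\theta)\le\alpha\}.
\]
Neighboring datasets differ by replacing one loss. Our algorithms satisfy $\rho$-zero concentrated DP (zCDP), which implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). Norms are Euclidean, $\mathbb B^k$ is the unit ball of $\R^k$, and $c,C$ denote positive universal constants.

The Gaussian width of a set is $w(S)=\E\max_{\theta\in S}\ip{\xi}{\theta}$ with $\xi\sim\calN(0,I)$. We state our results in terms of two \textbf{critical levels}:
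\begin{align*}
\priv_F(b)&=\inf\{\alpha>0:\ b\,w(S_F(\alpha))\le\alpha\},\\
\stat_F(a)&=\inf\{\alpha>0:\ a\,\diam(S_F(\alpha))\le\alpha\}.
\end{align*}
Convexity gives
\begin{equation}\label{eq:star}
S_F(\alpha')-\theta_\star\subseteq(\alpha'/\alpha)\,(S_F(\alpha)-\theta_\star)\qquad\text{for }\alpha'\ge\alpha>0.
\end{equation}
Hence each defining inequality holds above its critical level and fails below it.

DP-FTRL adds the noise $\widetilde w_t=\sum_{\tau\le t}B_{t,\tau}w_\tau$ to the $t$-th gradient, where the $w_\tau$ are independent Gaussians. Let $\pi(t)$ be $t$ with its lowest nonzero binary digit set to zero. Algorithm~\ref{alg:ftrl} uses full batches and the tree matrix (Dwork et al., 2010; Chan et al., 2011), in which $B_{t,\tau}=1$ for $\tau\in\{t,\pi(t),\pi(\pi(t)),\dots,0\}$ and $B_{t,\tau}=0$ otherwise.

\begin{algorithm}[t]
\caption{DP-FTRL with tree noise and a movement budget}\label{alg:ftrl}
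\begin{algorithmic}[1]
\Require $\theta_0\in\calC$, smoothness $\beta\ge1$, horizon $T=2^J\ge2$, noise scale $\sigma=18\beta J/(n\sqrt\rho)$
\For{$t=0,\dots,T-1$}
\State \textbf{if} $\sum_{\tau=1}^t\|\theta_\tau-\theta_{\pi(\tau)}\|^2>17J^2D^2$ \textbf{then return} $\theta_t$
\State Draw $w_t\sim\calN(0,\sigma^2I)$ and set $\widetilde w_t=w_t+\widetilde w_{\pi(t)}$, with $\widetilde w_0=w_0$
\State $\theta_{t+1}=\Pi(\theta_t-\widetilde g_t/\beta)$, where $\widetilde g_t=\nabla F(\theta_t)+\widetilde w_t$
\EndFor
\State \textbf{return} $\theta_T$
\end{algorithmic}
\end{algorithm}

Our privacy proofs use the following known result.

\begin{theorem}[Bun and Steinke, 2016; Feldman and Zrnic, 2021]\label{thm:dp}
Suppose the $t$-th of a sequence of adaptive queries is answered with $\calN(0,\sigma_t^2I)$ noise and has $\ell_2$ sensitivity $s_t$, which may depend on earlier answers. If $\sum_ts_t^2/(2\sigma_t^2)\le\rho$ always holds, then the answers are $\rho$-zCDP.
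\end{theorem}

\subsection{Motivation}

\mypar{A separation that survives large batches}
The separation of Choquette-Choo et al.\ (2024a) is for one pass with batch size one, and it disappears when DP-SGD may use full batches. Consider a quadratic with Hessian $H$, and small equal steps of total length $\eta n$. The independent noise has total covariance $O(\eta^2/\rho)I$, and the dynamics only contract it. It therefore contributes $O(\eta^2\tr[H]/\rho)$ to the loss, which is their bound for correlated noise. For non-quadratic objectives, they compare upper bounds numerically.

\mypar{An effective dimension for convex objectives}
Known improvements on $\sqrt d/(n\eps)$ each treat one kind of structure. Talwar et al.\ (2014) replace $\sqrt d$ by the width of the public constraint set. Asi et al.\ (2021b) adapt to isotropic growth around the minimizer and prove minimax bounds over growth classes. Instance-optimal guarantees for general convex objectives are known mainly in one dimension, both with privacy (Asi and Duchi, 2020) and without it (Chatterjee et al., 2016).

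\mypar{Our approach}
Suppose the gradient error in a step is Gaussian with standard deviation $b$ per coordinate. It can make one point of $S_F(\alpha)$ look better than another by only about $b\,w(S_F(\alpha))$, so it is harmless above the level $\priv_F(b)$. Such fixed points are familiar in statistics (Bartlett et al., 2005), and Talwar et al.\ (2014) use the unlocalized bound to analyze objective perturbation. Independent noise over $T$ steps needs $b\approx\sqrt T/(n\sqrt\rho)$. We show that correlated noise keeps $b=\widetilde O(1/(n\sqrt\rho))$ in \emph{every} step.

\subsection{Our Contributions}

\mypar{Instance-optimal DP-FTRL for smooth losses}
Algorithm~\ref{alg:ftrl} has suboptimality $\priv_F(\widetilde O(\beta/(n\sqrt\rho)))$ on every dataset, with no knowledge of the sublevel sets (Theorem~\ref{thm:ftrl}). Table~\ref{tab:examples} lists special cases.

\mypar{A lower bound at every objective}
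No $(\eps,\delta)$-DP algorithm beats the level $\priv_F(\widetilde\Omega(1/(n\eps)))$ on all small perturbations of $F$, even if it is designed for $F$ (Theorem~\ref{thm:lower}).

\mypar{Separation from independent noise}
On a smooth objective, the error of full-batch DP-SGD is at least the square root of the error of DP-FTRL, up to logarithmic factors (Theorem~\ref{thm:sgd}).

\mypar{General Lipschitz losses}
An algorithm with fixed noise and hidden iterates attains the same level without smoothness. In the streaming setting it also attains the optimal statistical level (Theorem~\ref{thm:hidden}). No choice of correlations does this when the iterates are released (Theorem~\ref{thm:queries}).

\begin{table}[t]
\centering\small
\caption{Upper bounds on $\priv_F(b)$, omitting constants. Our algorithms attain all rows at once, with $b=\widetilde O(1/(n\sqrt\rho))$. Here $\Theta_\star$ is the set of minimizers and $\kappa>1$ is fixed.}\label{tab:examples}
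\begin{tabular}{lll}
\toprule
\textbf{Objective} & $\priv_F(b)$ & \textbf{Closest earlier bound}\\
\midrule
Any & $b\sqrt d$ & Bassily et al.\ (2014)\\
Any & $b\,w(\calC)$ & Talwar et al.\ (2014)\\
$\Delta(\theta)\ge\dist(\theta,\Theta_\star)^\kappa$ & $b\,w(\Theta_\star)+(b\sqrt d)^{\kappa/(\kappa-1)}$ & Asi et al.\ (2021b), one minimizer\\
$\Delta(\theta)\ge\|H^{1/2}(\theta-\theta_\star)\|^2$ & $\inf_{\lambda>0}\{\lambda+b^2\,\tr[(H+\lambda I)^{-1}]\}$ & Bassily et al.\ (2014), $H\propto I$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis for Smooth Objectives}

We call a loss $\beta$-smooth if its gradient is $\beta$-Lipschitz on $\calC$. Sections~\ref{sec:valley} and~\ref{sec:ftrl} use the empirical setting.

\subsection{Conceptual Overview: A Narrowing Valley}\label{sec:valley}

Write $\theta=(u,y)\in\calC=[1,2]\times\mathbb B^{d-1}$, and let every loss equal
\begin{equation}\label{eq:valley}
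f(u,y)=\frac14\Big(\frac{\|y\|^2}{u}+\kappa u\Big),\qquad \kappa=\frac{\sqrt{d-1}}{3n\sqrt\rho}.
\end{equation}
For $\kappa\le1$, this loss is convex, $1$-Lipschitz and $1$-smooth. It is a valley that slopes gently down to $(1,0)$ and narrows along the way. By DP-SGD we mean any iteration
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\Pi\big(\theta_t-\eta_t(\nabla F(\theta_t)+\sigma_t\xi_t)\big),\qquad \sum_{t<T}\frac{2}{(n\sigma_t)^2}\le\rho,
\end{equation}
with independent $\xi_t\sim\calN(0,I)$ and a fixed noise schedule $(\sigma_t)$. The learning rate $\eta_t\ge0$ may depend on all earlier steps.

\begin{theorem}\label{thm:sgd}
Let $\rho\le1$, $n\ge\sqrt{d/\rho}$ and $d\ge C\log^6(2n)$. Fix $\theta_0$, and use the loss \eqref{eq:valley}, reflected by $u\mapsto3-u$ if $u_0<3/2$. Then
\begin{align*}
\textbf{(DP-SGD)}\quad&\E\Delta(\theta_T)\ge c\,\frac{\sqrt d}{n\sqrt\rho}&&\text{for all schedules in \eqref{eq:sgd} and all }T\le e^{cd},\\
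\textbf{(DP-FTRL)}\quad&\E\Delta(\hat\theta)\le C\,\frac{d\log^6n}{n^2\rho}&&\text{for Algorithm~\ref{alg:ftrl} with }\beta=1,\ n^2\le T<2n^2.
\end{align*}
\end{theorem}

\begin{proof}[Proof Sketch]
The gradient flow of $\|y\|^2/u$ conserves $\Phi=u^2+\|y\|^2/2$. So whenever descent removes noise from $y$, it pushes $u$ toward the wide end of the valley. Over a total step length $\tau$, the slope lowers $\Phi$ by $O(\kappa\tau)$. Independent noise raises it by order $d\sum_t\eta_t^2\sigma_t^2\ge2d\tau^2/(\rho n^2)$. For no $\tau$ does $\Phi$ come close to its optimal value $1$. The full proof is in Appendix~\ref{app:sgd}.
\end{proof}

All the losses are equal, so minibatches produce the same dynamics. Amplification by sampling leads to the constraint in \eqref{eq:sgd} up to constants, and therefore does not help. A similar drift toward flat regions has been studied as a benefit of non-private SGD (Blanc et al., 2020). Here it costs the full ambient dimension. It is absent for quadratics, whose Hessian is constant.

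\subsection{Suboptimality of DP-FTRL}\label{sec:ftrl}

\begin{theorem}\label{thm:ftrl}
For $\beta$-smooth losses, the whole sequence of iterates of Algorithm~\ref{alg:ftrl} is $\rho$-zCDP. On every dataset, its output satisfies
\[
\E\Delta(\hat\theta)\le\priv_F\Big(\frac{C\beta\log^3T}{n\sqrt\rho}\Big)+\frac{C\beta}{T}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The difference $\widetilde g_t-\widetilde g_{\pi(t)}$ has sensitivity proportional to $\|\theta_t-\theta_{\pi(t)}\|$, so the movement budget enforces privacy. Let $\alpha$ be the critical level. Since every $\widetilde w_t$ is small, $\Delta(\theta_t)\le\max\{\alpha,4\beta D^2/t\}$ for all $t$. Iterates with small loss move slowly, and the budget spent by time $t$ is $\widetilde O(D^2+\alpha t/\beta)$. The budget can therefore run out only after the loss has reached $\alpha$. The full proof is in Appendix~\ref{app:ftrl}.
\end{proof}

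\mypar{Relation to earlier correlations}
The noise of Choquette-Choo et al.\ (2024a) is anti-correlated, which suits records that are used once. Here each record is used in every step and its gradient changes slowly, so we use positive correlations. Tree aggregation of gradient differences is an existing technique. Asi et al.\ (2021a), Tran and Cutkosky (2022), Arora et al.\ (2023) and Choquette-Choo et al.\ (2024b) use versions of it to obtain worst-case rates. We add the movement budget and the instance-wise analysis.

\subsection{A Lower Bound at Every Objective}

The next result does not require smoothness. A \emph{perturbation} of an instance replaces each $f_i$ by $f_i+h_i$, where $h_i$ is convex and $1$-Lipschitz. The $h_i$ are fixed in the empirical setting. In the streaming setting they are i.i.d.\ and independent of the $f_i$. Let $F'$ be the new objective. We call the perturbation \emph{$\alpha$-narrow} if
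\[
S_{F'}(t)\subseteq S_F(t+C_0\alpha)\quad\text{for all }t\ge0,
\]
where $C_0$ is a universal constant fixed in the proof.

\begin{theorem}\label{thm:lower}
Let $\eps\le1$, $\delta\le\eps^2/(10d)$ and $n\ge\sqrt d/\eps$. Fix any instance and any $(\eps,\delta)$-DP algorithm, which may depend on that instance. The algorithm has expected suboptimality at least $\alpha$ on some $\alpha$-narrow perturbation in each of the following cases.
\begin{enumerate}
\item[(a)] In either setting, if $0<\alpha<\priv_F\big(\frac{c}{n\eps\log^2(d+1)}\big)$. Here $F'-F$ is $\frac{\sqrt d}{n\eps}$-Lipschitz and each $h_i$ is $\frac{d}{\alpha n^2\eps^2}$-smooth.
\item[(b)] In the streaming setting, if $0<\alpha<\stat_F(c/\sqrt n)$. Here $F'-F$ is $n^{-1/2}$-Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
A set of large width has a projection whose surface area is small compared with its volume. We hide a point of this projection in the data. By the divergence theorem, an estimator with small bias on the boundary must respond strongly to the hidden point. A fingerprinting argument shows that a private estimator cannot do so. The full proof is in Appendix~\ref{app:lower}.
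\end{proof}

\mypar{The sense of optimality}
Any single instance is solved by a constant algorithm, so a lower bound must involve nearby instances. Ours are close to $F$, and they are no harder by our own measure: an $\alpha$-narrow perturbation has $\priv_{F'}(b)\le\max\{C_0\alpha,\priv_F(2b)\}$, and likewise for $\stat$. Our upper bounds therefore hold on the same family, after rescaling the losses by two. When $\alpha\ge d/(n\eps)^2$, the $h_i$ in (a) are $1$-smooth, so Theorem~\ref{thm:ftrl} is tight among smooth losses. The upper and lower bounds differ only by logarithmic factors in the argument of the critical level.

\section{Suboptimality for General Lipschitz Convex Functions}

Without smoothness, nearby iterates can have very different gradients. We instead keep the noise fixed while a regularized problem is solved, and release only a noisy solution. Fix a resolution $\gamma$ and let $J=\lceil6\log_2(1/\gamma)\rceil$ and $\eta_j=48\gamma^{-2}2^{-j}$. Starting from any $y_0\in\calC$, compute
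\begin{equation}\label{eq:hidden}
x_j=\operatorname*{arg\,min}_{x\in\calC}\Big\{\hat F_j(x)+\frac{\|x-y_{j-1}\|^2}{2\eta_j}\Big\},\qquad y_j=x_j+\eta_j\sigma\xi_j,\qquad j=1,\dots,J,
\end{equation}
with independent $\xi_j\sim\calN(0,I)$, and output $\hat\theta=\Pi(y_J)$. In the empirical setting, $\hat F_j=F$ and $\sigma=\sqrt{2J/\rho}/n$. In the streaming setting, $\hat F_j$ is the average of the next $k=\lfloor n/J\rfloor$ losses and $\sigma=\sqrt{2/\rho}/k$.

Expanding the square shows that $x_{j+1}$ minimizes
\begin{equation}\label{eq:frozen}
\hat F_{j+1}(x)-2\sigma\ip{\xi_j}{x}+\|x-x_j\|^2/\eta_j.
\end{equation}
A gradient method for this problem sees the same noise in every step. The scheme \eqref{eq:hidden} is the iterative localization of Feldman et al.\ (2020), run over a longer range of step sizes. Its instance-wise analysis is new.

\begin{theorem}\label{thm:hidden}
Let $\rho\ge n^{-2}$, $\gamma\le1/(2nd)$ and $J\le n$. The output of \eqref{eq:hidden} is $\rho$-zCDP, and on every instance
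\begin{align*}
\textbf{(Empirical)}\quad&\E\Delta(\hat\theta)\le2\,\priv_F\Big(\frac{CJ^2}{n\sqrt\rho}\Big)+C\gamma,\\
\textbf{(Streaming)}\quad&\E\Delta(\hat\theta)\le2\max\Big\{\stat_F\Big(\frac{CJ^{3/2}}{\sqrt n}\Big),\ \priv_F\Big(\frac{CJ^{5/2}}{n\sqrt\rho}\Big)\Big\}+C\gamma.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:hidden}. Together with Theorem~\ref{thm:lower}, it determines the local minimax risk of private stochastic convex optimization in every dimension, up to logarithmic factors in $n$ and $\eps$.

\mypar{The iterates must be hidden}
A \emph{private-query method} adaptively chooses $\theta_1,\dots,\theta_T\in\calC$, sees the value and subdifferential of every loss at each of them, and outputs $\theta_T$. The sequence $(\theta_1,\dots,\theta_T)$ must be $\rho$-zCDP. This class contains projected DP-FTRL with any matrix $B$, together with any use of momentum, averaging, adaptive clipping or variance reduction.

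\begin{theorem}\label{thm:queries}
Let $\calC=\mathbb B^d$, $d\ge C$, $\rho\le1$ and $C\sqrt{d/\rho}\,\log^2d\le n\le d^{10}$. There is a distribution over datasets on which, in the empirical setting,
\begin{align*}
\textbf{(Private queries)}\quad&\E\Delta(\theta_T)\ge\frac{c\sqrt d}{n\sqrt\rho\,\log^{12}d}&&\text{for every such method with }T\le e^{cd},\\
\textbf{(Hidden iterates)}\quad&\E\Delta(\hat\theta)\le\frac{C\log^{14}d}{n\sqrt\rho}&&\text{for \eqref{eq:hidden} with }\gamma=1/(2nd).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:queries}. Earlier work on hidden state improves the privacy analysis of a given algorithm (Altschuler and Talwar, 2022; Ye and Shokri, 2022). Theorem~\ref{thm:queries} shows that hiding also changes the accuracy that first-order methods can reach.

\section{Conclusion}

The cost of privacy at a convex objective is set by the Gaussian width of its sublevel sets. Correlated noise attains this cost for smooth losses and independent noise does not. Without smoothness, the iterates must also be hidden.

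Several questions remain. We have not optimized the logarithmic factors, and Algorithm~\ref{alg:ftrl} uses full batches. Theorem~\ref{thm:sgd} does not cover momentum or iterate averaging. Finally, our perturbations may have gradients in any direction. Bounds that exploit flat directions in which all gradients are small, such as those of Song et al.\ (2021) and the $\tr[H]$ bound of Choquette-Choo et al.\ (2024a), are therefore complementary to ours. Adapting to both kinds of structure at once is open.

\begingroup\small
\section*{References}
\setlength{\parindent}{0pt}
Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang (2016). Deep learning with differential privacy. CCS.\par
Altschuler, Talwar (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS.\par
Arora, Bassily, Gonz\'alez, Guzm\'an, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. ICML.\par
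Asi, Duchi (2020). Near instance-optimality in differential privacy. arXiv preprint.\par
Asi, Feldman, Koren, Talwar (2021a). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML.\par
Asi, Levy, Duchi (2021b). Adapting to function difficulty and growth conditions in private optimization. NeurIPS.\par
Bartlett, Bousquet, Mendelson (2005). Local Rademacher complexities. Ann.\ Statist.\par
Bassily, Smith, Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS.\par
Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. COLT.\par
Bousquet, Klochkov, Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. COLT.\par
Bun, Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC.\par
Chan, Shi, Song (2011). Private and continual release of statistics. ACM TISSEC.\par
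Chatterjee, Duchi, Lafferty, Zhu (2016). Local minimax complexity of stochastic convex optimization. NeurIPS.\par
Choquette-Choo, Dvijotham, Pillutla, Ganesh, Steinke, Thakurta (2024a). Correlated noise provably beats independent noise for differentially private learning. ICLR.\par
Choquette-Choo, Ganesh, Thakurta (2024b). Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. arXiv preprint.\par
Dwork, Naor, Pitassi, Rothblum (2010). Differential privacy under continual observation. STOC.\par
Dwork, Smith, Steinke, Ullman, Vadhan (2015). Robust traceability from trace amounts. FOCS.\par
Feldman, Koren, Talwar (2020). Private stochastic convex optimization: optimal rates in linear time. STOC.\par
Feldman, Zrnic (2021). Individual privacy accounting via a R\'enyi filter. NeurIPS.\par
Juditsky, Nesterov (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems.\par
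Kairouz, McMahan, Song, Thakkar, Thakurta, Xu (2021). Practical and private (deep) learning without sampling or shuffling. ICML.\par
Lyu, Talwar (2025). Fingerprinting codes meet geometry. STOC.\par
Meckes (2019). The Random Matrix Theory of the Classical Compact Groups. Cambridge.\par
Menart, Nikolov (2025). On the gradient complexity of private optimization with private oracles. arXiv preprint.\par
Milman, Pisier (1987). Gaussian processes and mixed volumes. Ann.\ Probab.\par
Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. J.\ Complexity.\par
Pisier (1989). The Volume of Convex Bodies and Banach Space Geometry. Cambridge.\par
Rogers, Shephard (1957). The difference body of a convex body. Arch.\ Math.\par
Shamir, Zhang (2013). Stochastic gradient descent for non-smooth optimization. ICML.\par
Smith, Thakurta (2013). (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NeurIPS.\par
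Song, Steinke, Thakkar, Thakurta (2021). Evading the curse of dimensionality in unconstrained private GLMs. AISTATS.\par
Talwar, Thakurta, Zhang (2014). Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.\par
Tran, Cutkosky (2022). Momentum aggregation for private non-convex ERM. NeurIPS.\par
Ye, Shokri (2022). Differentially private learning needs hidden state (or much faster convergence). NeurIPS.\par
\endgroup

\appendix

\section{The Separation on the Narrowing Valley}\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
After the reflection we may assume $u_0\ge3/2$. Let $\Phi(u,y)=u^2+\|y\|^2/2$ and $\lambda=(d-1)/68$. We bound $Z_t=\E e^{-\lambda\Phi(\theta_t)}$, starting from $Z_0\le e^{-3\lambda/2}$.

\mypar{One step}
Condition on the past, and write $\theta_t=(u,y)$, $\eta=\eta_t/4$ and $s=\eta_t\sigma_t$. Before projection, the new point is
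\[
\tilde u=u-\eta\kappa+\eta\|y\|^2/u^2-s\xi_u,\qquad \tilde y=p-s\xi_y,\qquad p=(1-2\eta/u)y.
\]
Let $\Psi=u^2+2u(\tilde u-u)+\|\tilde y\|^2/2$. If $\|\tilde y\|\ge1$ or $\tilde u\ge2$, then $\Phi(\theta_{t+1})\ge3/2$. Otherwise the projection keeps $\tilde y$ and does not decrease $\tilde u$, so $\Phi(\theta_{t+1})\ge\Psi$ by convexity of $u^2$. Thus $\Phi(\theta_{t+1})\ge\min\{\Psi,3/2\}$.

A Gaussian integral in dimension $d-1=68\lambda$ gives
\begin{equation}\label{eq:gauss}
\E e^{-\lambda\|\tilde y\|^2/2}=(1+\lambda s^2)^{-34\lambda}\exp\Big(-\frac{\lambda\|p\|^2}{2(1+\lambda s^2)}\Big).
\end{equation}
By Young's inequality and $\|y\|\le1$,
\[
\frac{\|p\|^2}{2(1+\lambda s^2)}\ge\ip py-\frac{1+\lambda s^2}{2}\|y\|^2\ge\frac{\|y\|^2}{2}-\frac{2\eta\|y\|^2}{u}-\frac{\lambda s^2}{2}.
\]
The term $2\eta\|y\|^2/u$ cancels the same term in $2u(\tilde u-u)$. Since $u\le2$, we obtain
\[
\E e^{-\lambda\Psi}\le e^{-\lambda\Phi(\theta_t)}\exp\big(4\lambda\eta\kappa+\tfrac{17}{2}\lambda^2s^2\big)(1+\lambda s^2)^{-34\lambda}.
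\]
Suppose $\lambda s^2\le1$. Then $\ln(1+\lambda s^2)\ge\lambda s^2/2$, so the factor after $e^{-\lambda\Phi(\theta_t)}$ is at most
\[
\exp(\lambda\eta_t\kappa-8\lambda^2\eta_t^2\sigma_t^2)\le\exp\big(\kappa^2/(32\sigma_t^2)\big).
\]
Suppose instead $\lambda s^2>1$. Then $\Phi(\theta_{t+1})\ge1+\min\{1,\|\tilde y\|^2\}/2$ and \eqref{eq:gauss} give $\E e^{-\lambda\Phi(\theta_{t+1})}\le e^{-3\lambda/2}+e^{-\lambda}2^{-34\lambda}\le2e^{-3\lambda/2}$. In both cases,
\[
Z_{t+1}\le2e^{-3\lambda/2}+\exp\big(\kappa^2/(32\sigma_t^2)\big)Z_t.
\]

\mypar{The bound for DP-SGD}
By \eqref{eq:sgd}, $\sum_t\kappa^2/(32\sigma_t^2)\le\kappa^2\rho n^2/64\le\lambda/8$. If $2T+1\le e^{\lambda/8}$, then $Z_T\le(2T+1)e^{\lambda/8-3\lambda/2}\le e^{-5\lambda/4}$. Jensen's inequality gives $\E\Phi(\theta_T)\ge5/4$. Finally,
\[
\Delta=\tfrac14\big(\|y\|^2/u+\kappa(u-1)\big)\ge\tfrac{\kappa}{12}(\Phi-1),
\]
so $\E\Delta(\theta_T)\ge\kappa/48$.

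\mypar{The bound for DP-FTRL}
Points of $S_F(\alpha)$ have $u-1\le4\alpha/\kappa$ and $\|y\|^2\le8\alpha$. Hence $w(S_F(\alpha))\le4\alpha/\kappa+\sqrt{8\alpha d}$. For $b=C\log^3T/(n\sqrt\rho)$, the assumption on $d$ gives $4b/\kappa\le1/2$, and so $\priv_F(b)\le32b^2d$. Now apply Theorem~\ref{thm:ftrl}.
\end{proof}

\section{Analysis of DP-FTRL}\label{app:ftrl}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
\textbf{Privacy:} The iterates are a function of $\widetilde g_0=\nabla F(\theta_0)+w_0$ and of
\[
\widetilde g_t-\widetilde g_{\pi(t)}=\nabla F(\theta_t)-\nabla F(\theta_{\pi(t)})+w_t,\qquad t\ge1.
\]
These queries have sensitivities $2/n$ and $2\beta\|\theta_t-\theta_{\pi(t)}\|/n$. The budget is checked before each release, so the total in Theorem~\ref{thm:dp} is at most $2(1+17\beta^2J^2D^2)/(n\sigma)^2\le\rho$.

\mypar{The basic inequality}
We analyze the run that never stops early, since stopping only truncates it. Let $b=96J^2\sigma$, fix $\alpha>\priv_F(b)$, and write $\Delta_t=\Delta(\theta_t)$. Each $\widetilde w_t$ is an isotropic Gaussian with variance at most $2J\sigma^2$. Apply Lemma~\ref{lem:noise} with $p=T^{-2}$. With probability at least $1-1/T$,
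\[
\ip{\widetilde w_t}{\theta-\theta'}\le\frac{\max\{\alpha,\Delta(\theta),\Delta(\theta')\}}{8J}\qquad\text{for all }t<T\text{ and }\theta,\theta'\in\calC.
\]
We work on this event. For $u\in\calC$, smoothness and convexity give the first inequality below, and the projection step gives the second:
\begin{align*}
F(\theta_i)-F(u)&\le\ip{\nabla F(\theta_{i-1})}{\theta_i-u}+\tfrac\beta2\|\theta_i-\theta_{i-1}\|^2,\\
\ip{\widetilde g_{i-1}}{\theta_i-u}&\le\tfrac\beta2\big(\|\theta_{i-1}-u\|^2-\|\theta_i-u\|^2-\|\theta_i-\theta_{i-1}\|^2\big).
\end{align*}
Combining them with the noise bound yields
\begin{equation}\label{eq:basic}
\Delta_i-\Delta(u)\le\frac\beta2\big(\|\theta_{i-1}-u\|^2-\|\theta_i-u\|^2\big)+\frac{\max\{\alpha,\Delta_i,\Delta(u)\}}{8J}.
\end{equation}

\mypar{Every iterate has small loss}
We prove by induction on $t\ge1$ that
\[
\Delta_t\le A_t:=\max\{\alpha,4\beta D^2/t\}.
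\]
We compare with earlier iterates, as in Shamir and Zhang (2013). Let $K\le J-1$ be the largest integer with $2^K\le\lceil t/2\rceil$, so that $2^K\ge t/4$. For $0\le k\le K$, let $W_k=\{t-2^k+1,\dots,t\}$ and $m_k=\min_{i\in W_k}\Delta_i$. Let $M=\max\{\alpha,\max_{i\in W_K}\Delta_i\}$.

Summing \eqref{eq:basic} over $W_K$ with $u=\theta_\star$ gives $m_K\le2\beta D^2/t+M/(8J)$. For $k\ge1$, let $s\in W_k$ attain $m_k$. If $s\in W_{k-1}$, then $m_{k-1}=m_k$. Otherwise, sum \eqref{eq:basic} over $s<i\le t$ with $u=\theta_s$ to get
\[
\sum_{s<i\le t}(\Delta_i-m_k)\le2^kM/(8J).
\]
The terms are nonnegative and include all of $W_{k-1}$, so $m_{k-1}\le m_k+M/(4J)$. Therefore $\Delta_t=m_0\le A_t/2+M/4$. Every $i\in W_K$ exceeds $t/2$, so the induction hypothesis gives $M\le\max\{2A_t,\Delta_t\}$. It follows that $\Delta_t\le A_t$.

\mypar{The budget lasts long enough}
For $1\le s<t$, sum \eqref{eq:basic} over $s<i\le t$ with $u=\theta_s$. This gives $\frac\beta2\|\theta_t-\theta_s\|^2\le2(t-s)A_s$. Each $1\le t<T$ has the form $(2i+1)2^j$ with $0\le j<J$, and then $\pi(t)=i2^{j+1}$. Hence
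\[
\|\theta_t-\theta_{\pi(t)}\|^2\le\begin{cases}D^2,&i=0,\\ 2^{j+2}\alpha/\beta+8D^2/i,&i\ge1.\end{cases}
\]
Up to time $t_0$, each $j$ contributes at most $t_0/2^{j+1}$ indices $i\ge1$, and their reciprocals sum to at most $J$. The budget spent by time $t_0$ is thus at most $9J^2D^2+2Jt_0\alpha/\beta$. If the algorithm stops at $t_0$, then $\alpha>4\beta D^2/t_0$, and so $\Delta_{t_0}\le A_{t_0}=\alpha$. Otherwise it returns $\theta_T$, and $\Delta_T\le\alpha+4\beta D^2/T$.

The failure event adds at most $D/T$ to the expectation. Letting $\alpha\downarrow\priv_F(b)$ completes the proof.
\end{proof}

\section{Proof of the Lower Bound at Every Objective}\label{app:lower}

We write $|K|$ and $|\partial K|$ for the volume and surface area of a convex body.

\subsection{From Gaussian Width to Small Surface Area}

\begin{lemma}\label{lem:geometry}
Let $S\subset\R^d$ be compact and convex with $w(S)>0$. There are $k\le d$, a map $X(\theta)=(P\theta-o)/r$ where $P\in\R^{k\times d}$ has orthonormal rows, and a convex body $K\subseteq X(S)\cap\mathbb B^k$, such that
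\[
|\partial K|\le4k|K|\qquad\text{and}\qquad r\sqrt k\ge c\,w(S)/\log^2(d+1).
\]
\end{lemma}

\begin{proof}
Let $V_j$ be the largest volume of a $j$-dimensional orthogonal projection of $S$, with $V_0=1$. Choose $1\le k\le\dim S$ to maximize $\Gamma=kV_k/V_{k-1}$, and put $r=\Gamma/\sqrt k$. Telescoping gives $V_j\le\Gamma^j/j!\le(e\Gamma/j)^j$ for all $j\ge1$.

\mypar{The scale}
This step follows Milman and Pisier (1987). Let $x(\xi)$ maximize $\ip\xi x$ over $S-S$, and let $M=\E[x(\xi)\xi^\top]$ have singular values $\mu_1\ge\mu_2\ge\cdots$. Since $\sum_j\mu_j\ge\tr[M]=2w(S)$, some $j$ has $j\mu_j\ge2w(S)/(1+\ln d)$.

By fact (F1) of Appendix~\ref{app:tech} and Markov's inequality, $M\xi\in\Lambda(S-S)$ with probability at least $3/4$, where $\Lambda=C\log(d+1)$. Let $Q$ project onto the top $j$ left singular vectors of $M$. The density of $QM\xi$ is at most $(2\pi)^{-j/2}\mu_j^{-j}$, so $|Q(S-S)|\ge(\mu_j/\Lambda)^j$. By (F2), $V_j\ge(\mu_j/4\Lambda)^j$. Therefore $\Gamma\ge j\mu_j/(4e\Lambda)$, which is the claimed bound on $r\sqrt k$.

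\mypar{The surface area}
Let $K_0=PS$ attain $V_k$. Its hyperplane projections have volume at most $V_{k-1}$. Average (F3) over uniform unit vectors $v$, for which $\E|v_1|\ge\sqrt{2/(\pi k)}$. This gives
\[
|\partial K_0|\le\sqrt{2\pi k}\,V_{k-1}=\sqrt{2\pi}\,(k/r)\,|K_0|.
\]
Let $E=r\mathbb B^k$, so that $|\partial E|=(k/r)|E|$. By Fubini's theorem,
\[
\int|K_0\cap(o+E)|\,do=|K_0||E|,\qquad\int|\partial(K_0\cap(o+E))|\,do\le|\partial K_0||E|+|K_0||\partial E|.
\]
So some intersection $K_0\cap(o+E)$ has positive volume and surface-to-volume ratio at most $4k/r$. Translate it by $-o$ and divide by $r$ to obtain $K$.
\end{proof}

\subsection{The Perturbations}

Let $R=100$ and $A=1280\alpha$, and let $\clip$ be the projection onto $R\mathbb B^k$. The Huber function $H(x)=\max_{\|z\|\le R}\{\ip zx-\|z\|^2/2\}$ is convex, $R$-Lipschitz and $1$-smooth. The maximum is attained at $z=\clip(x)$, so strong concavity gives, for $\|\bar z\|\le R$,
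\[
H(x)-\ip{\bar z}{x}+\tfrac12\|\bar z\|^2\ge\tfrac12\|\clip(x)-\bar z\|^2,\qquad\text{with equality if }\|x\|\le R.
\]
Every perturbation below has the form
\[
F'(\theta)=F(\theta)+A\big(H(X(\theta))-\ip{\bar z}{X(\theta)}\big),\qquad\|\bar z\|\le R.
\]
Take $y\in X(S_F(\alpha))\cap\mathbb B^k$, and compare $\theta$ with a preimage of $y$ in $S_F(\alpha)$. This gives
\begin{equation}\label{eq:excess}
F'(\theta)-\min F'\ge\Delta(\theta)-\alpha+\tfrac A2\|\clip(X(\theta))-\bar z\|^2-\tfrac A2\|y-\bar z\|^2.
\end{equation}
In particular, the perturbation is $\alpha$-narrow with $C_0=1+640(R+1)^2$. We write $\hat y=\clip(X(\hat\theta))$ for the algorithm's output $\hat\theta$.

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Apply Lemma~\ref{lem:geometry} to $S_F(\alpha)$. The assumption on $\alpha$ gives $r\sqrt k\ge C_1\alpha n\eps$, where $C_1$ is as large as we like if $c$ is small enough. Let $m_0=\sqrt k/(8R\eps)\le n$. For $y\in K$, let $z_i=y+g_i/\sqrt k$ with independent $g_i\sim\calN(0,I_k)$, and set
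\[
h_i(\theta)=A\Big(H(X(\theta))-\frac nm\,\omega_i\,\ip{\clip(z_i)}{X(\theta)}\Big).
\]
In the streaming setting, $m=m_0$, the $\omega_i$ are independent Bernoulli$(m/n)$ variables, and $\bar z=\E\clip(z_1)$. In the empirical setting, assume for now that $m_0\ge2500$. Then $m=\lfloor m_0\rfloor$, $\omega_i=\mathbf 1\{i\le m\}$, and $\bar z=\frac1m\sum_{i\le m}\clip(z_i)$.

Each $h_i$ is $2ARn/(rm)$-Lipschitz and $A/r^2$-smooth, and $F'-F$ is $2AR/r$-Lipschitz. For large $C_1$, these meet the requirements of the theorem whenever $m\ge m_0/2500$.

\mypar{The estimate is biased}
We use fingerprinting (Dwork et al., 2015) with the divergence theorem, a combination also used by Lyu and Talwar (2025). The mean $\mu(y)=\E\hat y$ is a smooth function of $y$. Differentiating the Gaussian densities gives
\[
\operatorname{div}\mu(y)=\sqrt k\sum_i\E\ip{\hat y}{g_i}.
\]
Conditioned on $\omega_i=0$, the $i$-th term vanishes. Conditioned on $\omega_i=1$, let $\hat y'$ be the estimate after $g_i$ is resampled. Then $U=\ip{\hat y}{g_i}$ and $U'=\ip{\hat y'}{g_i}$ are $(\eps,\delta)$-indistinguishable. We have $\E U'=0$ and $\E|U'|\le R$, and both second moments are at most $R^2k$. Lemma~\ref{lem:mean} gives $\E U\le2\eps R+2R\sqrt{\delta k}\le4R\eps$. Hence $\operatorname{div}\mu\le4R\eps m\sqrt k\le k/2$. By the divergence theorem,
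\[
\frac k2|K|\le\int_K\operatorname{div}(y-\mu(y))\,dy\le4k|K|\max_{y\in K}\|y-\mu(y)\|.
\]
Fix $y\in K$ with $\|y-\mu(y)\|\ge1/8$. Then $\E\|\hat y-y\|^2\ge1/64$.

\mypar{The suboptimality}
We have $\|z_i-\clip(z_i)\|\le\|z_i\|^2/(4R)$ and $\E\|z_i\|^4\le32$. In both settings this gives $(\E\|\bar z-y\|^2)^{1/2}\le\sqrt2/R+1/50$, so $\E\|\bar z-y\|^2\le1/512$. By \eqref{eq:excess}, the expected suboptimality is at least
\[
A\,\E\big[\tfrac14\|\hat y-y\|^2-\|\bar z-y\|^2\big]-\alpha\ge A/512-\alpha\ge\alpha.
\]
In the empirical setting, some realization of the $h_i$ attains this bound.

\mypar{The remaining case}
Suppose $m_0<2500$ in the empirical setting. The divergence theorem gives $k|K|\le\diam(K)|\partial K|$, so $K$ contains two points at distance at least $1/4$. Let $y$ be either of them, and take $m=1$, $\omega_i=\mathbf 1\{i=1\}$ and $z_1=\bar z=y$. The two datasets are neighbors. If $\|\hat y-y\|<1/8$ had probability above $4/5$ for both, then privacy would give $4/5\le e/5+\delta$, which is false. So one of them has $\E\|\hat y-y\|^2\ge1/320$, and \eqref{eq:excess} gives suboptimality at least $A/640-\alpha=\alpha$.
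\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $o\pm rv$, with $\|v\|=1$, be the ends of a diameter of $S_F(\alpha)$. Then $r\ge\alpha\sqrt n/(2c)$. Take $k=1$ and $X(\theta)=\ip{v}{\theta-o}/r$. For $y\in\{\pm1\}$, let
\[
h_i(\theta)=A\big(H(X(\theta))-4\sqrt n\,s_iX(\theta)\big),
\]
where the $s_i$ are independent signs with mean $y/(4\sqrt n)$. Then $\bar z=y$, and both Lipschitz bounds hold for small $c$. The two laws of the dataset have KL divergence at most $3/16$, and hence total variation distance at most $1/2$. For one value of $y$, we thus have $|\hat y-y|\ge1$ with probability at least $1/4$. By \eqref{eq:excess}, the expected suboptimality is at least $A/8-\alpha\ge\alpha$.
\end{proof}

\section{Analysis of the Algorithm with Hidden Iterates}\label{app:hidden}

We first bound the sampling error of one phase.

\begin{lemma}\label{lem:sample}
Let $\phi$ be a fixed continuous $(1/\eta)$-strongly convex function, let $u\in\calC$ be fixed, and let $p\le1/4$. Let $\hat F$ be the average of $k$ i.i.d.\ losses with mean $F$, and let $x$ minimize $\hat F+\phi$ over $\calC$. With probability at least $1-3p$,
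\[
F(x)+\phi(x)\le F(u)+\phi(u)+C\eta\ln(2k)\ln(1/p)/k.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ln(1/p)$, $G=F-\hat F$ and $\bar x=\E x$. By strong convexity, replacing one loss moves $x$ by at most $2\eta/k$. The Efron--Stein and McDiarmid inequalities then give $\|x-\bar x\|\le M:=3\eta\sqrt{\ell/k}$ with probability at least $1-p$.

Apply (F4) to the loss $f(x)-f(\bar x)$ truncated to $[-M,M]$. The truncation is inactive when $\|x-\bar x\|\le M$. So, outside a second event of probability $p$, we have $G(x)-G(\bar x)\le C\eta\ell\ln(2k)/k$. Outside a third such event, Hoeffding's inequality gives
\[
G(\bar x)-G(u)\le\|\bar x-u\|\sqrt{2\ell/k}\le(M+\|x-u\|)\sqrt{2\ell/k}\le\frac{\|x-u\|^2}{2\eta}+\frac{C\eta\ell}{k}.
\]
Add these two bounds to $\hat F(x)+\phi(x)\le\hat F(u)+\phi(u)-\|x-u\|^2/(2\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
\textbf{Privacy:} Given $y_{j-1}$, the point $x_j$ has sensitivity $2\eta_j/k$, where $k$ is the number of losses in $\hat F_j$. Phase $j$ therefore costs $2/(k\sigma)^2$ for each loss it uses. A loss is used in $J$ phases in the empirical setting and in one phase in the streaming setting. Theorem~\ref{thm:dp} gives $\rho$-zCDP in both.

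\mypar{One phase}
Let $b=48J^{3/2}\sigma$. Let $a=\gamma$ in the empirical setting and $a=CJ^{3/2}/\sqrt n\ge\gamma$ in the streaming setting. Fix $\alpha>\max\{\stat_F(a),\priv_F(b)\}$, and write $\tau_j=a^2\eta_j/8$ and $\Delta_j=\Delta(x_j)$. Choose the comparator $u_j=\theta_\star$ if $\tau_j\ge\alpha$, and $u_j=x_j$ otherwise.

Apply Lemma~\ref{lem:noise} to each $\xi_j$ with $p=\gamma^2$. In the streaming setting, also apply Lemma~\ref{lem:sample} to \eqref{eq:frozen}, conditionally on the past. Its error term is at most $\tau_j/8$ by the choice of $a$. With probability at least $1-4J\gamma^2$, every $1\le j<J$ satisfies
\begin{equation}\label{eq:phase}
\Delta_{j+1}\le\Delta(u_j)+\frac{\|u_j-x_j\|^2}{\eta_j}+\frac{\tau_j}{8}+\frac{\max\{\alpha,\Delta(u_j),\Delta_{j+1}\}}{4J}.
\end{equation}
We split the phases into two groups, as in Juditsky and Nesterov (2014) and Asi et al.\ (2021b).

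\mypar{Early phases halve the loss}
We have $\Delta_1\le3\le\tau_1$. Suppose $\tau_j\ge\alpha$ and $\Delta_j\le\tau_j$. Then $\|x_j-\theta_\star\|\le\diam(S_F(\tau_j))\le\tau_j/a$, so the second term of \eqref{eq:phase} is at most $\tau_j/8$. Thus $\Delta_{j+1}\le\tau_j/4+\max\{\tau_j,\Delta_{j+1}\}/4$, which gives $\Delta_{j+1}\le\tau_j/2=\tau_{j+1}$.

\mypar{Late phases preserve it}
If $\tau_J\ge\alpha$, then $\Delta_J\le\tau_J$. Otherwise let $j_0$ be the first index with $\tau_{j_0}<\alpha$, so that $\Delta_{j_0}<\alpha$. Let $M=\max\{\alpha,\max_{j\ge j_0}\Delta_j\}$. For $j\ge j_0$, \eqref{eq:phase} gives $\Delta_{j+1}\le\Delta_j+\tau_j/8+M/(4J)$. Summing yields $M\le5\alpha/4+M/4$, so $M\le2\alpha$.

The last noise vector adds at most $\eta_J\sigma\sqrt d$ in expectation. Therefore
\[
\E\Delta(\hat\theta)\le2\alpha+\tau_J+\eta_J\sigma\sqrt d+12J\gamma^2\le2\alpha+C\gamma,
\]
where we used $\eta_J\le48\gamma^4$ and $\sigma\le3J$. Let $\alpha$ decrease to its lower limit, and note that $\stat_F(\gamma)\le3\gamma$.
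\end{proof}

\section{The Lower Bound for Private Queries}\label{app:queries}

We hide the function of Nemirovski (1994) in a random subspace. Menart and Nikolov (2025) use a related construction to bound the running time of methods with private oracles. Our bound is on accuracy, and it allows exponentially many queries.

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
\textbf{The instance:} Let $b=\Theta(\log^2d/(n\sqrt\rho))$ be the argument of $\priv_F$ in the empirical part of Theorem~\ref{thm:hidden}, and let $n_0=\lceil4bn\sqrt d\rceil\le n$. Let $L$ be the smallest even integer above $C(1+\rho n_0^2/d)$, so that $L=\Theta(\log^4d)$. Put
\[
\tau=\frac{1}{20L^{3/2}},\qquad\nu=\frac{\tau^2}{9},\qquad m=L+\frac{8L^3}{\tau^2}\le\frac d8.
\]
Let $V$ be a uniformly random $m$-dimensional subspace with projection $P_V$. Let $v_1,\dots,v_L$ be uniformly random orthonormal vectors in $V$. Define
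\[
N(\theta)=\max_{j\le L}\{\ip{v_j}{\theta}-5\tau j\},\qquad f(\theta)=\tfrac12\dist(\theta,V)+\tfrac12\max\{\nu N(\theta),\ \dist(\theta,V)-2\nu\}.
\]
The dataset has $n_0$ copies of $f$, and its other losses are zero. The loss $f$ is convex and $1$-Lipschitz, and $-2<N<1$ on $\mathbb B^d$. Evaluating at $-\sum_jv_j/\sqrt L$ shows that $\min f\le-\nu/(2\sqrt L)$.

\mypar{The upper bound}
We have $f(\theta)\ge f(P_V\theta)+\dist(\theta,V)/2$. So $S_F(\alpha)$ lies within distance $2\alpha n/n_0$ of $V\cap\mathbb B^d$, and $b\,w(S_F(\alpha))\le b\sqrt m+\alpha/2$. Hence $\priv_F(b)\le2b\sqrt m$, and Theorem~\ref{thm:hidden} gives the claim.

\mypar{Progress requires $L$ independent queries near $V$}
Call a query \emph{close} if $\dist(\theta,V)\le3\nu$. Around any other query, $f=\dist(\cdot,V)-\nu$ is positive and depends only on $V$. Call a close query $\theta$ a \emph{pivot} if $P_V\theta$ is at distance more than $\tau$ from the span of the projections of the earlier pivots.

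Consider a modified run that stops at the $L$-th pivot. When there have been $i<L$ pivots, counting the current query, its oracle restricts the maximum in $N$ to $j\le i+1$. Let $U_i$ be the span of the projections of the first $i$ pivots of this run, or of all of them if there are fewer. Then $U_i$ is determined by $V$, by $v_1,\dots,v_i$ and by the method's random bits. For $j>i$, it follows that $\E\|P_{U_i}v_j\|^2\le L/(m-L)$. By Markov's inequality and a union bound, with probability at least $15/16$,
\[
\|P_{U_i}v_j\|\le\tau\qquad\text{for all }i<j\le L.
\]
On this event, a close query at pivot count $i$ has $|\ip{v_j}{\theta}|\le2\tau$ for all $j>i$. The term $j=i+1$ of $N$ then strictly exceeds all later terms. So the modified and true runs agree until the $L$-th pivot.

Suppose also that there are fewer than $L$ pivots. A close output then has $N\ge-2\tau-5\tau L\ge-1/(2\sqrt L)$, and any other output has $f>0$. In both cases,
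\begin{equation}\label{eq:gap}
f(\theta_T)-\min f\ge\nu/(4\sqrt L).
\end{equation}

\mypar{Private queries rarely contain $L$ pivots}
First fix the $T$ queries, independently of $V$. Suppose the columns of $Y\in\R^{d\times L}$ are the first $L$ pivots. Then $\det(Y^\top Y)\ge\det(Y^\top P_VY)\ge\tau^{2L}$. Since $\tr[Y^\top Y]\le L$, the top $L/2$ eigenvalues of $Y^\top Y$ have product at most $2^{L/2}$. The others then have product at least $(\tau^4/2)^{L/2}$, so each of the top $L/2$ is at least $\tau^4/2$.

Let $W$ be the span of the top $L/2$ left singular vectors of $Y$. It depends only on $Y$. The pivots are close, so
\[
\tr[(I-P_V)P_W]\le(2/\tau^4)\cdot9\nu^2L\le L/4,
\]
and hence $\|P_VP_W\|_F\ge\sqrt L/2$. For a fixed $W$, however, $\E\|P_VP_W\|_F^2=Lm/(2d)\le L/16$. By (F5), the former inequality has probability at most $e^{-2c'dL}$ for a universal $c'>0$. There are at most $T^L\le e^{c'dL}$ choices of $Y$. So $L$ pivots occur with probability at most $e^{-c'dL}$.

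On the all-zero dataset, the queries are independent of $V$. By group privacy (Bun and Steinke, 2016), the true joint law of $V$ and the queries has KL divergence at most $\rho n_0^2$ from this product law. The data processing inequality now bounds the true probability of $L$ pivots by $(\rho n_0^2+\ln2)/(c'dL)\le1/4$.

Thus \eqref{eq:gap} holds with probability at least $1/2$, and $\E\Delta(\theta_T)\ge c\,(n_0/n)L^{-7/2}$. This is the claimed bound.
\end{proof}

\section{Technical Definitions and Lemmas}\label{app:tech}

\begin{lemma}\label{lem:noise}
Suppose $b\,w(S_F(\alpha))\le\alpha$, and let $p\le1/4$ and $\xi\sim\calN(0,I)$. With probability at least $1-p$, all $\theta,\theta'\in\calC$ satisfy
\[
\ip{\xi}{\theta-\theta'}\le\frac{6\sqrt{\ln(1/p)}}{b}\max\{\alpha,\Delta(\theta),\Delta(\theta')\}.
\]
\end{lemma}

\begin{proof}
Let $S=S_F(\alpha)$. The function $\xi\mapsto\max_{\theta,\theta'\in S}\ip{\xi}{\theta-\theta'}$ has mean $2w(S)$. Its Lipschitz constant is $\diam(S)\le\sqrt{2\pi}\,w(S)$. By Gaussian concentration, it is at most $6\sqrt{\ln(1/p)}\,w(S)$ with probability at least $1-p$. Extend the bound to larger sublevel sets by \eqref{eq:star}.
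\end{proof}

\begin{lemma}\label{lem:mean}
If real random variables $U,U'$ are $(\eps,\delta)$-indistinguishable and $\eps\le1$, then
\[
\E U-\E U'\le2\eps\,\E|U'|+\sqrt{\delta\,\E U^2}+\sqrt{\delta\,\E U'^2}.
\]
\end{lemma}

\begin{proof}
Let $q,q'$ be their densities with respect to a common measure. Then
\[
q-q'\le2\eps q'+(q-e^\eps q')_+,\qquad q'-q\le2\eps q'+(q'-e^\eps q)_+.
\]
The two positive parts have mass at most $\delta$ and are bounded by $q$ and $q'$, respectively. Integrate $|u|$ against the first inequality on $u>0$ and against the second on $u<0$. Then apply the Cauchy--Schwarz inequality.
\end{proof}

We also use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Pisier's inequality} (Pisier, 1989, Chapter 2). Let $x(\xi)$ be a measurable function of $\xi\sim\calN(0,I_d)$ with values in the unit ball of a normed space $(\mathcal X,\|\cdot\|_{\mathcal X})$ of dimension at most $d$. Then $M=\E[x(\xi)\xi^\top]$ satisfies $(\E\|M\xi\|_{\mathcal X}^2)^{1/2}\le C\log(d+1)$.
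\item[(F2)] \emph{The difference body} (Rogers and Shephard, 1957). A convex body $K\subset\R^j$ has $|K-K|\le4^j|K|$.
\item[(F3)] \emph{Cauchy's projection formula.} The projection of a convex body $K$ along a unit vector $v$ has volume $\frac12\int_{\partial K}|\ip{v}{\mathbf n}|$, where $\mathbf n$ is the outer unit normal.
\item[(F4)] \emph{Uniform stability} (Bousquet et al., 2020). Suppose a learner uses $k$ i.i.d.\ samples, its loss is bounded in absolute value by $M$, and replacing one sample changes the loss at every test point by at most $s$. For $p\le1/4$, with probability at least $1-p$, its population and empirical losses differ by at most $C\big(s\ln(2k)\ln(1/p)+M\sqrt{\ln(1/p)/k}\big)$.
\item[(F5)] \emph{Concentration on the rotation group} (Meckes, 2019, Chapter 5). For $d\ge3$, a function of a uniform $O\in SO(d)$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cdt^2}$. We apply this to $O\mapsto\|P_{V_0}OP_W\|_F$ for a fixed subspace $V_0$.
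\end{enumerate}

\end{document}
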